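\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Act}{\mathcal{S}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{Long-run analysis of networked epidemic models\\ without convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khong and Su showed that if the susceptible proportions in a networked
epidemic model converge, then the limit in at least one group is at most
$1/R_0$. We remove the convergence hypothesis and all hypotheses on the
susceptible dynamics. Suppose that the next-generation matrix $K$ is
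irreducible, and that the trajectory is bounded and starts with infection in
every compartment that takes part in transmission. Then a weighted power mean
of order $p$ over the groups has a long-run time mean of order $1/d$ that is
at most $1/R_0$. Here $d$ is the number of disease stages,
$1/p=d+(d+1)m$, and $m\le\infty$ is an index of $K$. Both orders are optimal
over the class of positive feedback systems considered, for all positive
integers $d$ and $m$. When $R_0>1$, a time mean of some positive order is
guaranteed to obey the bound in a single group if and only if $K^TK$ is
irreducible. We also prove a reverse bound for endemic trajectories and, for
models in which susceptibles change only through infection, a sharp strict
bound on the final state.
\end{abstract}

\section{Introduction}

In a homogeneous population, the reciprocal of the basic reproduction number
$R_0$ is the susceptible level at which an infection just sustains itself.
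What this number says about a network of interacting groups is less clear,
particularly when the epidemic never settles. Sustained oscillations are
produced by seasonal forcing and by repeated interventions. They also occur
in autonomous models with several stages of immunity~\cite{HSD81}.

Khong and Su~\cite{KS23} wrote a large class of compartmental models as a
stable positive linear system in feedback with the susceptible dynamics.
Their main theorem assumes that the susceptible vector $s(t)$ tends to the
same limit $\bar s$ from all initial conditions of interest. It concludes
that $\bar s_i\le 1/R_0$ for some $i$, and that in an endemic state one entry
lies below $1/R_0$ exactly when another lies above it. At an endemic
equilibrium one has $\rho(\diag(\bar s)K)=1$, where $K$ is the
next-generation matrix; see \cite{KS23} and the recent work of Avram et
al.~\cite{AAHHK26}. The inequalities of Friedland and Karlin~\cite{FK75} then
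bound a weighted geometric mean of $\bar s$ by $1/R_0$. Away from equilibrium,
the closest result we know is the comparison of Floquet and Perron eigenvalues
by Clairambault, Gaubert and Perthame~\cite{CGP07}. On a periodic orbit it
gives the same bound for the \emph{geometric} time means of the $s_i$. Other
estimates of the growth of time-varying positive systems are found in
\cite{Mie15,BLSS23}. A geometric mean can be made small by a brief, deep dip
in one small group. A bound on it therefore does not limit how long, or how
widely, susceptibility stays high.

This paper obtains bounds with means of positive order and identifies the best
orders. The results concern bounded trajectories that are seeded with
infection (Assumption~\ref{as:seed}), for any irreducible $K$ and any
heterogeneous rates. Let $d$ be the number of disease stages. Let $1/m$ be the
order of a weighted power mean that is at most $1/R_0$ at all steady states;
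$m=\infty$ is always allowed. Theorem~\ref{thm:main} shows that the bound
$1/R_0$ persists without convergence, up to an explicit $O(1/T)$ error on
$[0,T]$, if the orders are
\[
 \frac1d\ \text{ in time}\qquad\text{and}\qquad
 \frac1{d+(d+1)m}\ \text{ across groups}.
\]
The second order improves to $1/(d+m)$ if each group has a single infectivity
profile. Theorem~\ref{thm:sharp} shows that, for positive integers $d$ and
$m$, none of these orders can be raised within the feedback class
of~\cite{KS23}. In particular, the version of their theorem with ordinary time
averages is false.

Four further results accompany these. For $R_0>1$ and $s\le 1_N$, a time mean
of some positive order is guaranteed to obey the bound in a single group
exactly when $K^TK$ is irreducible (Theorem~\ref{thm:dich}). Explicit finite
values of $m$ are available when every group has internal transmission
(Theorem~\ref{thm:index}). Along endemic trajectories, a mean of finite order
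is at least $1/R_0$ (Theorem~\ref{thm:reverse}), which extends the second half
of the theorem of Khong and Su. Finally, when susceptibles change only through
infection, their strict bound is replaced by a sharp one that decays
exponentially in $R_0$ (Theorem~\ref{thm:final}).

Section~\ref{sec:prelim} collects notation and preliminary lemmas, and
Section~\ref{sec:problem} states the problem. The theorems are proved in
Section~\ref{sec:main}. Sections~\ref{sec:group} and~\ref{sec:net} apply them
to group and networked models, and Section~\ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Matrix theory}

Inequalities, products, quotients and powers of vectors are entrywise, and
$z\gg0$ means that all entries are positive. We write $1_N$ for the vector of
ones, $\osc z=\max_i z_i-\min_i z_i$, and $\iota=\sqrt{-1}$. Standard
Perron--Frobenius theory~\cite{BP94} is used freely.

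Let $K\in\R_+^{N\times N}$ be nonzero and irreducible, with spectral radius
$R_0=\rho(K)$. Choose $r,\ell\gg0$ with $Kr=R_0r$, $\ell^TK=R_0\ell^T$ and
$\ell^Tr=1$, and put
\[
 w_i=\ell_ir_i,\qquad \Pi_{ij}=\frac{K_{ij}r_j}{R_0r_i}.
\]
Then $w$ is a probability vector, $\Pi1_N=1_N$ and $w^T\Pi=w^T$. For a vector
$z\ge0$, a continuous scalar function $g\ge0$ and $p>0$, define the power means
\[
 \M_p(z)=\Big(\sum_iw_iz_i^p\Big)^{1/p},\qquad
 \av{g}{p,T}=\Big(\frac1T\int_0^Tg(t)^p\,dt\Big)^{1/p}.
\]
For $p=0$ these denote the geometric means; thus $\M_0(z)=\prod_iz_i^{w_i}$.
Both means are nondecreasing in $p$. For periodic $g$, $\av{g}{p}$ is the mean
over a period. H\"older's inequality reads
\begin{equation}\label{eq:holder}
 \M_{1/(a+b)}(zz')\le\M_{1/a}(z)\,\M_{1/b}(z'),\qquad a,b\in(0,\infty].
\end{equation}

\begin{defn}
A number $m\in(0,\infty]$ is an \emph{index} of $K$ if
$\M_{1/m}(z/\Pi z)\le1$ for all $z\gg0$.
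\end{defn}

The vectors $\bar s\gg0$ with $\rho(\diag(\bar s)K)=1$ are exactly those of
the form $z/(R_0\Pi z)$ with $z\gg0$. Hence $m$ is an index precisely when all
of them satisfy $\M_{1/m}(\bar s)\le1/R_0$.

We call $K$ \emph{reciprocal} if $DK$ is symmetric for some diagonal $D$ with
positive diagonal entries. In that case $\ell$ is proportional to $Dr$, so
$w_i\Pi_{ij}=w_j\Pi_{ji}$. The next lemma is due to Friedland and
Karlin~\cite{FK75}.

\begin{lem}\label{lem:FK}
The value $m=\infty$ is always an index. If $K$ is reciprocal and has no
negative eigenvalue, then $m=1$ is an index.
\end{lem}

\begin{proof}
By concavity, $w^T\log(\Pi z)\ge w^T\Pi\log z=w^T\log z$, which is the first
claim. Under the second hypothesis, $\Pi-1_Nw^T$ is self-adjoint and positive
semidefinite for the $w$-weighted inner product. With $D=\diag(z/\Pi z)$, this
gives
$1=\rho(D^{1/2}\Pi D^{1/2})\ge\rho(D^{1/2}1_Nw^TD^{1/2})=\M_1(z/\Pi z)$.
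\end{proof}

\subsection{Graph theory}

The digraph $\mathcal G_A$ of a square matrix $A$ has an edge from $b$ to
$a\ne b$ when $A_{ab}\ne0$. A walk may repeat nodes, a path may not, and either
may consist of one node. If $A$ is Metzler and Hurwitz, then
$-A^{-1}=\int_0^\infty e^{At}dt\ge0$, and its $(a,b)$ entry is positive exactly
when there is a walk from $b$ to $a$.

A \emph{circulation} is a nonnegative weighting of the edges of a finite
digraph, loops allowed, with equal inflow and outflow at every node. It is a
nonnegative combination of simple cycles, as one sees by repeatedly
subtracting a cycle in its support.

\subsection{Systems theory}

We need a dissipation inequality for a positive system with one input and one
output. Sums of logarithms combined with the arithmetic--geometric mean
inequality on cycles are familiar from \cite{GLS06}; see also \cite{Mie15}.
Here we also keep track of the lengths of the paths from input to output.

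\begin{lem}\label{lem:siso}
Let $A$ be Metzler and Hurwitz, $P_\circ\ge0$ a column and $Q_\circ\ge0$ a row,
with $g=-Q_\circ A^{-1}P_\circ>0$. Suppose that every path in $\mathcal G_A$
from the support of $P_\circ$ to the support of $Q_\circ$ has at most $d$
nodes. Put
\[
 \phi=-A^{-1}P_\circ,\qquad \psi^T=-Q_\circ A^{-1},\qquad
 \pi_a=\phi_a\psi_a/g .
\]
Let $\dot\xi=A\xi+P_\circ u$, where $u\ge0$ is continuous, $\xi(0)\ge0$, and
$\xi_a(0)>0$ whenever $\pi_a>0$. Then $Q_\circ\xi>0$, and
$V=\sum_{\pi_a>0}\pi_a\log\xi_a$ satisfies
\[
 \Big(\frac{gu}{Q_\circ\xi}\Big)^{1/d}\le1+\frac{\dot V}{d}.
\]
Moreover, $\sum_a\pi_a=Q_\circ A^{-2}P_\circ/g$.
\end{lem}

\begin{proof}
The last identity follows from the definitions. Set
$J_{ab}=\psi_aA_{ab}\phi_b/g$ for $a\ne b$, $\alpha_a=\psi_a(P_\circ)_a/g$ and
$\beta_a=(Q_\circ)_a\phi_a/g$. Since $A\phi=-P_\circ$ and $\psi^TA=-Q_\circ$,
\begin{equation}\label{eq:balance}
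 -\pi_aA_{aa}=\alpha_a+\sum_{b\ne a}J_{ab}=\beta_a+\sum_{b\ne a}J_{ba},
 \qquad \sum_a\alpha_a=\sum_a\beta_a=1 .
\end{equation}
Add a node $o$, and give the edges $b\to a$, $o\to a$ and $a\to o$ the weights
$J_{ab}$, $\alpha_a$ and $\beta_a$. By \eqref{eq:balance}, this is a
circulation that avoids all nodes with $\pi_a=0$. On the other nodes
$z_a=\xi_a/\phi_a$ stays positive, and $Q_\circ\xi\ge g\sum_a\beta_az_a>0$.
Dropping nonnegative terms and using \eqref{eq:balance},
\[
 \dot V\ge\sum_{a\ne b}J_{ab}\Big(\frac{z_b}{z_a}-1\Big)
        +\sum_a\alpha_a\Big(\frac u{z_a}-1\Big).
\]

Decompose the circulation into simple cycles. On a cycle that avoids $o$, the
ratios have product one, so its contribution is nonnegative. A cycle
$o\to a_1\to\dots\to a_k\to o$ has $k\le d$ and contributes $k$ ratios with
product $u/z_{a_k}$. Append $d-k$ ratios equal to one. The
arithmetic--geometric mean inequality then bounds its contribution per unit
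weight below by $d((u/z_{a_k})^{1/d}-1)$. The cycles with $a_k=a$ have total
weight $\beta_a$. By convexity of $z\mapsto z^{-1/d}$,
\[
 1+\frac{\dot V}d\ge\sum_a\beta_a\Big(\frac u{z_a}\Big)^{1/d}
 \ge\Big(\frac u{\sum_a\beta_az_a}\Big)^{1/d}
 \ge\Big(\frac{gu}{Q_\circ\xi}\Big)^{1/d}.\qedhere
\]
\end{proof}

\section{Problem formulation}\label{sec:problem}

The feedback system $[G,\Delta]$ of \cite{KS23} is
\begin{equation}\label{eq:KS}
 \dot s=f(s,v),\qquad \dot x=Ax+BM_1\diag(s)M_2v,\qquad v=Cx .
\end{equation}
Here $s\in\R_+^N$ lists the susceptible proportions of the groups and
$x\in\R_+^n$ the disease compartments. The matrix $A$ is Metzler and Hurwitz,
the matrices $B,C,M_1,M_2$ are nonnegative, and $f$ is locally Lipschitz and
keeps $s$ nonnegative. With $P=BM_1$ and $Q=M_2C$,
\begin{equation}\label{eq:loop}
 \dot x=Ax+Pu,\qquad u=\diag(s)y,\qquad y=Qx,
\end{equation}
so $y$ is the force of infection and $u$ the incidence. The next-generation
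matrix is $K=-QA^{-1}P$, and $R_0=\rho(K)$.

A \emph{trajectory} is any pair of nonnegative functions $(s,x)$ on
$[0,\infty)$, with $s$ continuous, that satisfies \eqref{eq:loop}. No equation
is imposed on $s$. Thus every $f$ is covered, as are time dependence, control
inputs and additional immune or behavioural states.

Call compartment $a$ an \emph{entry} compartment if row $a$ of $P$ is nonzero,
and \emph{infectious} if column $a$ of $Q$ is nonzero. It is \emph{active} if
it lies on a walk in $\mathcal G_A$ from an entry compartment to an infectious
one. Let $\Act$ be the set of active compartments. The \emph{depth} $d$, or
number of stages, is the largest number of nodes on a path from an entry
compartment to an infectious one. Cycles in $\mathcal G_A$, caused for example
by relapse, are allowed. The system is \emph{separable} if $Q=W\tilde Q$ with
$W\in\R_+^{N\times N}$ and $\tilde Q\ge0$, where $\tilde Qe^{At}P$ is diagonal
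for all $t$. This says that each group has one infectivity profile, whichever
group it infects.

The following assumptions are in force throughout.

\begin{assum}\label{as:irr}
The matrix $K$ is nonzero and irreducible.
\end{assum}

\begin{assum}\label{as:seed}
Trajectories are seeded: $x_a(0)>0$ for every $a\in\Act$.
\end{assum}

By Assumption~\ref{as:irr}, any active compartment leads to any other through
a chain of progressions and infections. That is, the restriction of $A+PQ$ to
$\Act$ is irreducible. If $s\gg0$ and just one active compartment is occupied
initially, Assumption~\ref{as:seed} therefore holds after any positive shift
of the time origin.

Our aim is to determine which means of $s$, over groups and over time, are
bounded by $1/R_0$. The error terms involve
\[
 \tau=\max_{K_{ij}>0}\frac{(QA^{-2}P)_{ij}}{K_{ij}},\qquad
 \Lambda(T)=\max_{a\in\Act}\log^+\frac{Nx_a(T)}{x_a(0)} .
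\]
The first is the longest mean generation time between two groups. The second
is bounded when $x$ is.

\section{Positive feedback systems}\label{sec:main}

\subsection{Non-strict bound without convergence}

\begin{thm}\label{thm:main}
Let $m$ be an index of $K$. Take $\nu=d+1$ or, if the system is separable,
$\nu=1$, and put $p=1/(d+\nu m)$. For every trajectory and every $T>0$,
\begin{equation}\label{eq:main}
 \min_i\av{s_i}{p,T}\ \le\ \av{\M_p(s)}{1/d,T}\ \le\
 \frac1{R_0}\Big(1+\frac{\tau\Lambda(T)}{dT}\Big)^d .
\end{equation}
If $x$ is bounded, the right side is $1/R_0+O(1/T)$. If $x(t)\to0$, then
$\av{\M_p(s)}{1/d,T}<1/R_0$ for all large $T$.
\end{thm}

The proof bounds $R_0s(t)$ by the product of a power of a steady-state profile
and a factor whose time mean is controlled.

\begin{lem}\label{lem:factor}
With $\nu$ as above, each trajectory admits a continuous function
$\Theta:[0,\infty)\to\R_+^N$ with the following properties.
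\begin{enumerate}
\item[(i)] For all $i$ and $T$, $\int_0^T(\Theta_i-1)\,dt\le\tau\Lambda(T)/d$.
If $x(t)\to0$, this integral tends to $-\infty$.
\item[(ii)] For every $t$ and every $\mu\gg\Theta(t)$ there is $z\gg0$ with
$R_0s(t)\le\mu^d\,(z/\Pi z)^\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $P_j$ be column $j$ of $P$ and $Q_i$ row $i$ of $Q$. Split the state as
$x=\sum_jx^{(j)}$, where
\[
 \dot x^{(j)}=Ax^{(j)}+P_ju_j,\qquad x^{(j)}(0)=x(0)/N .
\]
Put $\tilde u=u/r$ and, for $K_{ij}>0$, $h_{ij}=Q_ix^{(j)}/(K_{ij}r_j)$. Sums
over $j$ below are restricted to $K_{ij}>0$. Lemma~\ref{lem:siso} applies to
$(A,P_j,Q_i)$, because $\pi_a>0$ only for active $a$. It gives $h_{ij}>0$ and,
since $x^{(j)}\le x$,
\[
 \int_0^T\big((\tilde u_j/h_{ij})^{1/d}-1\big)dt
 \le\frac{V(T)-V(0)}d\le\frac{\tau\Lambda(T)}d .
\]
If $x\to0$, then $V(T)\to-\infty$. Hence (i) holds for
$\Theta_i=\sum_j\Pi_{ij}(\tilde u_j/h_{ij})^{1/d}$.

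For (ii), note that $y_i\ge R_0r_i\sum_j\Pi_{ij}h_{ij}$, so
\begin{equation}\label{eq:ratio}
 R_0s_i\le\frac{\tilde u_i}{\sum_j\Pi_{ij}h_{ij}} .
\end{equation}
Fix $t$ and $\mu$. Put $z_j=(\tilde u_j+\delta)^{1/(d+1)}$, with $\delta>0$ so
small that $\sum_j\Pi_{ij}(z_j^{d+1}/h_{ij})^{1/d}\le\mu_i$ for all $i$.
H\"older's inequality with exponents $d+1$ and $(d+1)/d$ gives
\[
 (\Pi z)_i^{d+1}\le\Big(\sum_j\Pi_{ij}h_{ij}\Big)
 \Big(\sum_j\Pi_{ij}(z_j^{d+1}/h_{ij})^{1/d}\Big)^d
 \le\mu_i^d\sum_j\Pi_{ij}h_{ij}.
\]
Together with \eqref{eq:ratio} and $\tilde u_i\le z_i^{d+1}$, this is (ii) for
$\nu=d+1$.

In the separable case, let $g_j=-\tilde Q_jA^{-1}P_j$, so that
$K_{ij}=W_{ij}g_j$. As $K$ has no zero column, $g_j>0$ and the support of
$\tilde Q_j$ consists of infectious compartments. Put
$z_j=\tilde Q_jx^{(j)}/(g_jr_j)$ and $\Theta_j=(\tilde u_j/z_j)^{1/d}$.
Lemma~\ref{lem:siso} for $(A,P_j,\tilde Q_j)$ gives (i) as before. Since
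$y_i\ge R_0r_i(\Pi z)_i$, we have $R_0s\le\Theta^dz/\Pi z$, which gives (ii)
for $\nu=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:factor}(ii), \eqref{eq:holder} and the definition of an
index,
\[
 R_0\M_p(s(t))\le\M_1(\mu)^d\,\M_{1/m}(z/\Pi z)^\nu\le(w^T\mu)^d .
\]
Letting $\mu$ decrease to $\Theta(t)$ gives
$(R_0\M_p(s(t)))^{1/d}\le w^T\Theta(t)$. Integration and
Lemma~\ref{lem:factor}(i) yield the second inequality in \eqref{eq:main} and
the last assertion. Since $p\le1/d$, the first inequality follows from
\[
 \min_i\av{s_i}{p,T}\le\M_p\big((\av{s_i}{p,T})_i\big)
 =\av{\M_p(s)}{p,T}\le\av{\M_p(s)}{1/d,T}.\qedhere
\]
\end{proof}

\begin{rem}
If $s(t)\to\bar s$ and $x$ is bounded, then
$\min_i\bar s_i\le\M_p(\bar s)\le1/R_0$. This recovers the bound of
\cite[Section~4.1]{KS23} from a single trajectory; the assumption on initial
conditions made there supplies one with $x(0)\gg0$. The proof in \cite{KS23}
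passes through convergence of $x$, and some restriction on $x$ is necessary.
Indeed, take $A=-1$, $B=C=M_1=M_2=1$ and $f(s,v)=2-s+ve^{-v}$. Every solution
with $s(0)\ge2$ and $x(0)>0$ has $x\to\infty$ and $s\to2>1/R_0$. In an epidemic
model $x$ consists of proportions and is bounded automatically.
\end{rem}

\subsection{Optimality of the orders}

\begin{thm}\label{thm:sharp}
Fix positive integers $d,m$ and a value $R_0>1$. In each of the following
cases there is a system \eqref{eq:KS} of depth $d$, with index $m$ and smooth
$f$, that has a periodic trajectory with $0\ll s\ll1_N$ and
\[
 \av{s_i}{p}>1/R_0\quad\text{for every }i .
\]
\begin{enumerate}
\item[(i)] $p>1/d$, and the system is separable with $N=1$;
\item[(ii)] $p>1/(d+(d+1)m)$, and $N=m+1$;
\item[(iii)] $p>1/(d+m)$, and the system is separable with $N=m+1$.
\end{enumerate}
\end{thm}

Case (i) shows that the order $1/d$ in \eqref{eq:main} cannot be raised. Cases
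(ii) and (iii) show that $p$ cannot be raised, even in the leftmost term. The
proof uses a frequency-domain test. Write
\[
 \hat\Pi(\lambda)=R_0^{-1}\diag(r)^{-1}Q(\lambda I-A)^{-1}P\diag(r),
 \qquad\text{so that }\hat\Pi(0)=\Pi .
\]

\begin{lem}\label{lem:freq}
Let $p,\omega>0$, $U\in\mathbb C^N$ and $Y=\hat\Pi(\iota\omega)U$. Suppose that
the entries of $U$ and $Y$ span $\mathbb C$ over $\R$, and that
\[
 \Xi:=\sum_iw_i\Xi_i\ne0,\qquad\text{where }\
 \Xi_i=p|U_i-Y_i|^2-|U_i|^2+|Y_i|^2 .
\]
Then, for a suitable smooth $f$, system \eqref{eq:KS} has a periodic trajectory
with $y\gg0$ on which every $\av{s_i}{p}-1/R_0$ has the sign of $\Xi$. The
function $s$ can be taken arbitrarily close to $1_N/R_0$.
\end{lem}

\begin{proof}
The range of $I-\Pi$ is $\{z:w^Tz=0\}$. Hence there is $\chi\in\R^N$ with
$((I-\Pi)\chi)_i=(\Xi-\Xi_i)/4$. For small $\varepsilon>0$, put
\[
 u_i(t)=r_i\big(1+\varepsilon\operatorname{Re}(U_ie^{\iota\omega t})
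 +\varepsilon^2\chi_i\big),\qquad
 x(t)=\int_0^\infty e^{At'}Pu(t-t')\,dt' .
\]
Then $x$ is nonnegative, periodic and positive on $\Act$, and
\[
 y_i(t)=R_0r_i\big(1+\varepsilon\operatorname{Re}(Y_ie^{\iota\omega t})
 +\varepsilon^2(\Pi\chi)_i\big).
\]
Thus $s=u/y$ gives a trajectory. Expanding in $\varepsilon$ and averaging,
\[
 \av{R_0s_i}{p}^p
 =1+p\varepsilon^2\Big(\frac{\Xi_i}4+((I-\Pi)\chi)_i\Big)+O(\varepsilon^3)
 =1+\frac{p\varepsilon^2\Xi}4+O(\varepsilon^3).
\]

It remains to construct $f$. By the spanning hypothesis there is an affine map
$L$ with $L(u(t),y(t))=(\cos\omega t,\sin\omega t)$. Write
$\dot s_i/s_i=F_i(\cos\omega t,\sin\omega t)$, with $F_i$ smooth and compactly
supported on $\R^2$. Then $f_i(s,v)=s_iF_i(L(\diag(s)M_2v,M_2v))$ preserves
nonnegativity and generates the trajectory.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (i), take $d$ compartments in series, with
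$\hat\Pi(\lambda)=(1+\lambda)^{-d}$. When $N=1$, every $m$ is an index. For
$U=(1+\iota\omega)^d$ we have $Y=1$ and $\Xi=(pd^2-d)\omega^2+O(\omega^4)$.
Lemma~\ref{lem:freq} applies for small $\omega$.

For (ii) and (iii), label the groups $0,\dots,m$ and let
$w=(1,\dots,1,\eta)^T/(m+\eta)$ with $\eta>0$ small. For $k<m$, let $E_k$ be
the matrix that replaces both $z_k$ and $z_m$ by $(z_k+\eta z_m)/(1+\eta)$ and
leaves the other entries unchanged. Put
\[
 \Pi=E_0E_1\cdots E_{m-1},\qquad K=R_0\Pi .
\]
This $\Pi$ is stochastic and $w^T\Pi=w^T$. In terms of the unit vectors $e_i$,
its rows are
\begin{equation}\label{eq:rows}
 e_i^T\Pi=(1-\eta)e_i^T+\eta e_{i+1}^T+O(\eta^2)\quad(i<m),\qquad
 e_m^T\Pi=e_0^T+O(\eta),
\end{equation}
so it is irreducible. Each factor satisfies $\M_1(z/E_kz)=1$ for all $z\gg0$.
The vector $z/\Pi z$ is a telescoping product of $m$ such ratios, so $m$ is an
index by \eqref{eq:holder}.

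Let $\kappa>0$ and $t_{ij}>0$. For each pair with $\Pi_{ij}>0$, send a fixed
share of the infections of group $j$ through a chain of $d$ compartments with
rate $d/(\kappa t_{ij})$, the last of which infects group $i$. With suitable
output gains this is a system of depth $d$ with
\[
 \hat\Pi_{ij}(\lambda)=\Pi_{ij}(1+\kappa t_{ij}\lambda/d)^{-d}.
\]
If $t_{ij}$ depends only on $j$, we use one chain per group, and the system is
separable.

Take $\omega=1$ and $U_j=e^{\iota\kappa\delta_j}$, with real $\delta_j$ not all
equal. Put $a_{ij}=\delta_j-t_{ij}$ and $\bar a_i=\sum_j\Pi_{ij}a_{ij}$. As
$\kappa\to0$,
\[
 Y_i=1+\iota\kappa\bar a_i
 -\frac{\kappa^2}2\sum_j\Pi_{ij}\Big(a_{ij}^2+\frac{t_{ij}^2}d\Big)
 +O(\kappa^3).
\]
Hence $\Xi=\kappa^2(pX-Z)+O(\kappa^3)$, where
\[
 X=\sum_iw_i(\delta_i-\bar a_i)^2,\qquad
 Z=\sum_{i,j}w_i\Pi_{ij}\Big((a_{ij}-\bar a_i)^2+\frac{t_{ij}^2}d\Big).
\]
It suffices to achieve $pX>Z$ with $t_{ij}\ge0$. One then adds a small positive
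constant to all the $t_{ij}$, takes $\kappa$ small, and applies
Lemma~\ref{lem:freq}. If $t_{ii}=0$ for $i<m$, then \eqref{eq:rows} gives, as
$\eta\to0$,
\[
 \frac{mX}\eta\to(\delta_m-a_{m0})^2,\qquad
 \frac{mZ}\eta\to\sum_{i<m}\Big((a_{i,i+1}-\delta_i)^2
 +\frac{t_{i,i+1}^2}d\Big)+\frac{t_{m0}^2}d .
\]
For (ii), choose $\delta_i=(d+1)i$, $t_{i,i+1}=t_{m0}=d$, and all other
$t_{ij}=0$. The two limits are $D^2$ and $D$, with $D=d+(d+1)m$. For (iii),
choose $\delta_i=i$ for $i<m$, $\delta_m=m+d$, $t_{im}=d$ for all $i$, and
$t_{ij}=0$ for $j<m$. The limits are again $D^2$ and $D$, now with $D=d+m$. In
both cases $p>1/D$, so $pX>Z$ for small $\eta$.
\end{proof}

The role of the chain in (i) echoes the theorem of Aldous and
Shepp~\cite{AS87} that Erlang laws are the least variable phase-type laws. The
sum $d+m$ parallels the composition rule for averaged operators~\cite{OY02}.

\subsection{Bounds for a single group}

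For $m=\infty$, the leftmost term of \eqref{eq:main} is only a geometric mean.
We now determine the networks on which a positive order is possible. The
criterion is the one known to govern strict log-convexity of the spectral
radius~\cite{Nus86,Alt13}.

\begin{thm}\label{thm:dich}
Fix $(A,P,Q)$ with $R_0>1$.
\begin{enumerate}
\item[(i)] If $K^TK$ is irreducible, there is $p>0$, depending only on $K$ and
$d$, such that every trajectory with $s\le1_N$ satisfies
\[
 \min_i\av{s_i}{p,T}\le\av{\M_p(s)}{p,T}
 \le\frac1{R_0}\Big(1+\frac{p\tau\Lambda(T)}T\Big)^{1/p}
 \qquad\text{for all }T>0 .
\]
\item[(ii)] If $K^TK$ is reducible, then for every $p>0$ there are a smooth $f$
and a periodic trajectory of \eqref{eq:KS} with $s\le1_N$ and
$\av{s_i}{p}>1/R_0$ for all $i$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) We find $p>0$ such that
\begin{equation}\label{eq:point}
 \sum_iw_i\frac{\theta_i^p-1}p\le d\,(w^T\mu-1)
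\end{equation}
whenever $\mu,z\gg0$, $c=z/\Pi z$ and
$0\le\theta_i\le\min\{R_0,\mu_i^dc_i^{d+1}\}$. The claim then follows from
Lemma~\ref{lem:factor} by taking $\theta=R_0s(t)$, letting $\mu$ decrease to
$\Theta(t)$, and integrating.

Let $H=2(R_0+d)/\min_iw_i$ and $p\le1/H$. Suppose first that
$\theta_i<e^{-H}$ for some $i$. Then $(\theta_i^p-1)/p\le-H/2$, while
$(\theta_j^p-1)/p\le R_0$ for all $j$. The left side of \eqref{eq:point} is at
most $-d$, and \eqref{eq:point} holds. We may thus assume that
$|\log\theta_i|\le H$ for all $i$.

Put $\Phi(h)=e^h-1-h$, $h_{ij}=\log(z_j/(\Pi z)_i)$ and
$\delta_i=d\log\mu_i+(d+1)\log c_i-\log\theta_i\ge0$. We have
$\sum_j\Pi_{ij}e^{h_{ij}}=1$ and $\sum_{i,j}w_i\Pi_{ij}h_{ij}=w^T\log c$.
Therefore
\[
 \mathcal E:=d(w^T\mu-1)-w^T\log\theta
 =d\sum_iw_i\Phi(\log\mu_i)+(d+1)\sum_{i,j}w_i\Pi_{ij}\Phi(h_{ij})+w^T\delta ,
\]
and every term on the right is nonnegative.

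Suppose that $\mathcal E\le1$. The sublevel sets of $\Phi$ are compact, and on
each of them $\Phi(h)$ is at least a positive multiple of $h^2$. Hence
$\log\mu_i$, $\delta_i$, and $h_{ij}$ for $\Pi_{ij}>0$, are all
$O(\sqrt{\mathcal E})$, with constants depending only on $K$ and $d$. If
$(K^TK)_{jk}>0$, some $i$ has $\Pi_{ij}\Pi_{ik}>0$, and
$\log z_j-\log z_k=h_{ij}-h_{ik}$. Irreducibility of $K^TK$ now gives
$|\log c_i|\le\osc\log z=O(\sqrt{\mathcal E})$. So
$(\log\theta_i)^2\le C_1\mathcal E$ for a constant $C_1=C_1(K,d)$. If we take
$C_1\ge H^2$, this also holds when $\mathcal E>1$.

Since $|p\log\theta_i|\le1$, we have
$(\theta_i^p-1)/p\le\log\theta_i+p(\log\theta_i)^2$. Thus \eqref{eq:point}
holds for $p=1/C_1$.

(ii) The groups can be split into two nonempty sets so that each row of $K$ is
supported in one of them. Let $U_j=1$ on the first set and $U_j=\iota$ on the
second. Then $|(\Pi U)_i|=1$ for all $i$. Also $\Pi U\ne U$, because $\Pi$ is
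irreducible and $U$ is not constant. So $\Xi>0$ at $\omega=0$, and hence for
small $\omega>0$. Apply Lemma~\ref{lem:freq}.
\end{proof}

When every group has internal transmission, the next result makes the order in
Theorem~\ref{thm:main} positive and explicit. Its first part interpolates
between the two orders in Lemma~\ref{lem:FK}.

\begin{thm}\label{thm:index}
Suppose that $K_{ii}\ge\epsilon R_0$ for all $i$, where $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(i)] If $K$ is reciprocal, then $m=(1-\epsilon)/\epsilon$ is an index. No
smaller number is an index of all such matrices.
\item[(ii)] In general, $m=2N/\epsilon$ is an index.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\epsilon'=1-\epsilon$ and write $\Pi=\epsilon I+\epsilon'\Pi'$. Then $\Pi'$
is stochastic and $w^T\Pi'=w^T$. The function
$F(t)=(\epsilon+\epsilon't)^{-1/m}$ is convex, so
\begin{equation}\label{eq:edges}
 \sum_iw_i\Big(\frac{z_i}{(\Pi z)_i}\Big)^{1/m}
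 \le\sum_{i,j}w_i\Pi'_{ij}F(z_j/z_i).
\end{equation}

(i) The weights $w_i\Pi'_{ij}$ are symmetric. It suffices to show that
$F(e^h)+F(e^{-h})$, which equals $2$ at $h=0$, is nonincreasing for $h\ge0$.
Its derivative has the sign of
\[
 \Gamma(h)=\Big(1+\frac1m\Big)
 \log\frac{\epsilon+\epsilon'e^h}{\epsilon+\epsilon'e^{-h}}-2h .
\]
We have $\Gamma(0)=0$ and
\[
 \Gamma'(h)=2\epsilon'\Big(1+\frac1m\Big)
 \frac{1+\epsilon(\cosh h-1)}{1+2\epsilon\epsilon'(\cosh h-1)}-2 .
\]
For $m=\epsilon'/\epsilon$ this is nonpositive, since $2\epsilon'\ge1$. For
smaller $m$ we have $\Gamma'(0)>0$. Such an $m$ is not an index when $N=2$ and
$\Pi'$ swaps the two groups, because \eqref{eq:edges} is then an equality.

(ii) The weights $w_i\Pi'_{ij}$ form a circulation. By the cycle decomposition,
it suffices to prove $\sum_{k=1}^LF(t_k)\le L$ when $L\le N$, $t_k>0$ and
$\prod_kt_k=1$. Suppose this fails. Increase the $t_k$ until the sum equals
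$L$, so that $\prod_kt_k>1$. Write $F(t_k)=1+b_k$, with $\sum_kb_k=0$. Then
$b_k\le\epsilon^{-1/m}-1\le1/(m\epsilon)=1/(2N)$, and hence $b_k\ge-1/2$. With
$\Sigma=\sum_k(b_k^+)^2$, the Cauchy--Schwarz inequality gives
$\sum_kb_k^2\le\Sigma+(\sum_kb_k^+)^2\le N\Sigma$. Now
\[
 t_k=(1+b_k)^{-m}\Big(1-\frac\epsilon{\epsilon'}\big((1+b_k)^m-1\big)\Big).
\]
Use $\log(1+b)\ge b-b^2$ and $(1+b)^m\ge1+mb+\frac12m(m-1)(b^+)^2$, both valid
for $b\ge-1/2$, together with $\log(1-a)\le-a$. This gives
\[
 \sum_k\log t_k\le mN\Sigma-\frac{\epsilon\,m(m-1)}{2\epsilon'}\Sigma\le0,
\]
because $\epsilon(m-1)=2N-\epsilon\ge2N\epsilon'$. This contradicts
$\prod_kt_k>1$.
\end{proof}

\subsection{Reverse bound for endemic trajectories}

\begin{thm}\label{thm:reverse}
There is a finite $q$, depending only on $(A,P,Q)$, such that every trajectory
with $s$ bounded and $\liminf_{t\to\infty}|y(t)|>0$ satisfies
\[
 \liminf_{T\to\infty}\max_i\av{s_i}{q,T}\ge
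 \liminf_{T\to\infty}\av{\M_q(s)}{q,T}\ge\frac1{R_0}.
\]
No single $q$ works for all systems, even with $N=d=1$.
\end{thm}

\begin{proof}
The first inequality compares a maximum with a weighted mean. For the second,
let $\phi=-A^{-1}Pr/R_0$ and $\psi^T=-\ell^TQA^{-1}$. Then $Q\phi=r$,
$\psi^TP=R_0\ell^T$ and $\Act=\{a:\phi_a\psi_a>0\}$. The vectors $\phi$ and
$\psi$ are right and left null vectors of $F=A+PQ/R_0$. Compartments with
$\psi_a=0$ affect neither $y$ nor the active compartments. Those with
$\phi_a=0$ are not reached by new infections, so they are $O(e^{-\alpha t})$,
where $\alpha>0$ depends only on $A$.

All compartment indices below range over $\Act$. Put
\[
 z_a=\frac{x_a}{\phi_a},\qquad \bar\tau=\sum_a\phi_a\psi_a,\qquad
 E=\Big(\frac1{\bar\tau}\sum_a\phi_a\psi_az_a^2\Big)^{1/2}.
\]
The matrix $J_{ab}=\psi_aF_{ab}\phi_b$ is Metzler and irreducible, with zero
row and column sums. Hence, for some $\gamma>0$,
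\[
 \sum_{a,b}J_{ab}z_az_b=-\frac12\sum_{a\ne b}J_{ab}(z_a-z_b)^2
 \le-\gamma(\osc z)^2 .
\]
With $\theta=R_0s$, equation \eqref{eq:loop} gives
\begin{equation}\label{eq:energy}
 \bar\tau E\dot E\le-\gamma(\osc z)^2+E^2\sum_iw_i(\theta_i-1)b_i
 +O(Ee^{-\alpha t}),
\end{equation}
where
\[
 b_i=\frac1{E^2}\Big(\sum_a\frac{\psi_aP_{ai}}{R_0\ell_i}z_a\Big)
 \Big(\sum_a\frac{Q_{ia}\phi_a}{r_i}z_a\Big).
\]
Both sums in $b_i$ are convex combinations of the $z_a$, and $E$ also lies
between $\min z$ and $\max z$. As $\max z$ is at most a fixed multiple of $E$,
we get $|b_i-1|\le C_2(\osc z)/E$, with $C_2$ depending only on $(A,P,Q)$.

For $q\ge2$ and scalars $\theta,b\ge0$,
\[
 (\theta-1)b\le\frac{\theta^q-1}q+\frac{(b-1)^2}q .
\]
This follows from Young's inequality $\theta b\le\theta^q/q+b^{q'}/q'$ and from
$b^{q'-1}\le1+(q'-1)(b-1)$, where $q'=q/(q-1)\le2$. Choose
$q>\max\{2,\,C_2^2/\gamma,\,1/(\alpha\bar\tau)\}$ and put
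$\Psi=\sum_iw_i\theta_i^q-1\ge-1$. Then \eqref{eq:energy} yields
$\dot E\le\Psi E/(q\bar\tau)+O(e^{-\alpha t})$. Since
$e^{-\alpha t+t/(q\bar\tau)}$ is integrable, Gronwall's lemma gives
\[
 E(T)\le C_3\exp\Big(\frac1{q\bar\tau}\int_0^T\Psi\,dt\Big)
\]
with $C_3$ independent of $T$. Because $|y|=O(E+e^{-\alpha t})$, the function
$E$ is eventually bounded away from zero. So $\int_0^T\Psi\,dt$ is bounded
below, which proves the bound.

For the last assertion, take two compartments in parallel, with
$\hat\Pi(\lambda)=(1-\eta)/(1+\eta\lambda)+\eta/(1+\lambda/\eta)$. This is the
Laplace transform of a density whose mean $\mu_1$ tends to $1$ and whose
variance $\varsigma^2$ tends to infinity as $\eta\to0$. For $U=1$ and order
$q$, we have $\Xi=(q\mu_1^2-\varsigma^2)\omega^2+O(\omega^4)$. For any given
$q$ this can be made negative, and Lemma~\ref{lem:freq} applies.
\end{proof}

\begin{rem}
Suppose that $s\to\bar s$ and $x\to\bar x\ne0$. Then $Q\bar x\ne0$, since
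otherwise $A\bar x=0$. Theorems~\ref{thm:main} and~\ref{thm:reverse} give
$\M_p(\bar s)\le1/R_0\le\M_q(\bar s)$. As $w\gg0$, some entry of $\bar s$ is
below $1/R_0$ if and only if another is above it. This is the second assertion
of the main theorem of \cite{KS23}.
\end{rem}

\subsection{Strict bound for specific models}

The strict bound $\min_i\bar s_i<1/R_0$ of \cite[Section~4.2]{KS23} is applied
there to models with $\dot s=-\diag(s)y$. For these models, the classical
scalar final size relation survives on every irreducible network as an
inequality. See \cite{And11} for earlier comparisons of multigroup and
homogeneous final sizes.

\begin{thm}\label{thm:final}
Suppose that $\dot s=-\diag(s)y$ and $s(0)\gg0$. Then $s(t)\to\bar s$ with
$0\ll\bar s\ll s(0)$, and the numbers $\sigma_0=\M_0(s(0))$ and
$\bar\sigma=\M_0(\bar s)$ satisfy
\[
 \min_i\bar s_i\le\bar\sigma<
 \frac{\sigma_0-\bar\sigma}{\log\sigma_0-\log\bar\sigma}<\frac1{R_0}.
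\]
In particular, $\bar\sigma<\sigma_0e^{1-R_0\sigma_0}$. The constant $1/R_0$ in
the display cannot be lowered.
\end{thm}

\begin{proof}
The function $s$ is nonincreasing, so it converges and $u=-\dot s$ is
integrable. As $A$ is Hurwitz, $x$ is integrable and tends to zero. Put
$h=\int_0^\infty y\,dt$, so that $\bar s=s(0)e^{-h}$. Integrating
\eqref{eq:loop}, as in \cite[Section~4.3]{KS23},
\begin{equation}\label{eq:fs}
 h=-QA^{-1}x(0)+K(s(0)-\bar s).
\end{equation}
By Assumptions~\ref{as:irr} and~\ref{as:seed}, the first term on the right is
$\gg0$. Write $s_i(0)-\bar s_i=s_i(0)h_i\varphi(h_i)$, where
$\varphi(a)=\int_0^1e^{-at}dt$ is log-convex. Lemma~\ref{lem:FK} gives
$\M_0(Kz)\ge R_0\M_0(z)$ for $z\gg0$. Therefore
\[
 \M_0(h)>R_0\sigma_0\M_0(h)\prod_i\varphi(h_i)^{w_i}
 \ge R_0\sigma_0\M_0(h)\,\varphi(w^Th).
\]
Since $w^Th=\log(\sigma_0/\bar\sigma)$, the number $\sigma_0\varphi(w^Th)$ is
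the logarithmic mean in the statement. This mean is thus below $1/R_0$, and it
exceeds $\bar\sigma$. Consequently
$\log(\sigma_0/\bar\sigma)>R_0(\sigma_0-\bar\sigma)>R_0\sigma_0-1$.

For sharpness, let $N=1$, $R_0s(0)>1$ and $x(0)\to0$. Then
$h>\log(R_0s(0))>0$, and division of \eqref{eq:fs} by $h$ shows that the
logarithmic mean tends to $1/R_0$.
\end{proof}

\section{Group epidemic models}\label{sec:group}

\subsection{SIS and SIRS models}

Here $\dot I=\beta SI-\gamma I$, $R_0=\beta/\gamma$ and $d=1$. Whatever the
equation for $S$,
\[
 R_0\av{S}{1,T}=1+\frac1{\gamma T}\log\frac{I(T)}{I(0)} .
\]
So \eqref{eq:main} holds with equality, error term included, when
$I(T)\ge I(0)$.

\subsection{SEIR models}

Let $\dot E=\beta SI-aE$ and $\dot I=\sigma E-bI$ with positive constants, so
that $R_0=\beta\sigma/(ab)$ and $d=2$. Eliminating $E$ gives
\[
 R_0S=1+\Big(\frac1a+\frac1b\Big)\frac{\dot I}I+\frac1{ab}\frac{\ddot I}I .
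\]
Over a period, the mean of $\ddot I/I$ equals that of $(\dot I/I)^2$. With
Theorem~\ref{thm:main}, every nonconstant periodic trajectory satisfies
\[
 \av{S}{1/2}\le\frac1{R_0}<\av{S}{1}.
\]
The ordinary average of $S$ therefore exceeds $1/R_0$ on every endemic cycle of
this model, however the susceptibles are replenished.

\section{Networked epidemic models}\label{sec:net}

In this section $W$ is the nonzero adjacency matrix of a strongly connected
contact network. The transmission, progression and recovery rates are positive
and may differ between nodes, and $s\le1_N$. In the models below $K$ has the
zero pattern of $W$. For an undirected network, $K^TK$ is then irreducible
exactly when the network is not bipartite, a loop counting as an odd cycle.
This decides which case of Theorem~\ref{thm:dich} applies.

\subsection{SIS and SIRS models}

The infected proportions obey
$\dot x=\diag(s)\diag(\beta)Wx-\diag(\gamma)x$. The system is separable with
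$d=1$. Taking $m=\infty$, the ordinary long-run average of
$\prod_is_i^{w_i}$ is at most $1/R_0$. If $W$ is symmetric and positive
semidefinite, as under proportionate mixing, then $m=1$ is an index and
\[
 \limsup_{T\to\infty}\frac1T\int_0^T\Big(\sum_iw_i\sqrt{s_i(t)}\Big)^2dt
 \le\frac1{R_0}.
\]
The example in Theorem~\ref{thm:sharp}(iii) with $d=m=1$ has this form, with
two groups and $W$ of rank one. So the order $1/2$ cannot be raised without
information on the susceptible dynamics.

\subsection{SEIR and SAIR models}

The networked SEIR and SAIR models of \cite[Section~6]{KS23} have $d=2$ for any
number of nodes. With any form of vital dynamics, waning or vaccination, their
bounded trajectories satisfy
\[
 \limsup_{T\to\infty}\frac1T\int_0^T\prod_is_i(t)^{w_i/2}\,dt\le R_0^{-1/2}.
\]
By Markov's inequality, the long-run fraction of time during which all groups
have $s_i\ge k/R_0$ is at most $k^{-1/2}$. A bound on geometric time means
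alone gives no estimate of this kind. If the two transmission vectors are
proportional, the system is separable. If in addition $W$ is symmetric and
positive semidefinite, \eqref{eq:main} holds with $p=1/3$. When susceptibles
change only through infection, Theorem~\ref{thm:final} applies as well.

\section{Conclusion}\label{sec:con}

On an irreducible network, the threshold $1/R_0$ constrains every bounded,
seeded trajectory, whether or not it converges. The orders of the means for
which it does so are set by the number of disease stages and by an index of the
next-generation matrix. For integer indices these orders are optimal over the
feedback class. The extremal trajectories use susceptible dynamics constructed
for the purpose, so a particular model may allow larger orders. Finding those
orders, and the smallest $q$ in Theorem~\ref{thm:reverse} for a given system,
is left open.

\end{document}
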